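# Square-Root Rates for Block MDPs: Reward-Free Learning and All-Policy Model Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision-Estimation Coefficient (DEC) framework bounds sample complexity by the product of an exploration term and an estimation term. Consider stationary Block MDPs with $O$ observations, $S$ latent states, $A$ actions, horizon $H$ and an arbitrary unknown decoder. When $O\ge S^2A$, Chen, Mei and Bai obtain in this way a reward-free bound of $\widetilde{\mathcal O}(H^2SAO/\varepsilon^2)$ episodes.

We determine how far this bound can be improved, up to a factor $H^2$ and logarithms. Suppose that $S\ge256$, $H\ge\log_2S$, and both $O$ and $1/\varepsilon$ exceed a fixed polynomial in $S,A,H,\log(O/\varepsilon)$. Then reward-free learning takes $O\sqrt{SA}/\varepsilon^2$ episodes. If also $A\le\sqrt S$, estimating the trajectory law of every policy in total variation takes $OA\sqrt S/\varepsilon^2$ episodes. We assume no reachability or separation of latent states. Our algorithms are not computationally efficient.

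## 1 Introduction

General theories of reinforcement learning (RL) usually charge separately for exploration and estimation, and then multiply the two costs. The DEC of Foster et al. (2021) measures the first cost. Chen, Mei & Bai (2022), henceforth CMB, extend it to reward-free learning through the Reward-Free DEC (RFDEC). They also study estimating the model under all policies.

Their last example is the class of stationary Block MDPs, for which they prove the reward-free bound
$$\widetilde{\mathcal O}\big(H^2\cdot SA\cdot(O+S^2A)/\varepsilon^2\big).\tag{1}$$
The factor $SA$ comes from the RFDEC, and $O+S^2A$ counts parameters. To our knowledge, this is the best bound that needs no regularity assumptions. The lower bound of Jedra et al. (2023) has order $O/\varepsilon^2$.

This leaves two questions. Must each observation be visited $SA/\varepsilon^2$ times? And is anything lost by treating reward-free learning through the total variation error of the model, as CMB do (their Example K.17)?

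We answer both. The following statements hold under the conditions in the abstract.

- **The factor $SA$ in (1) can be replaced by $\sqrt{SA}$, and no further** (Section 3). The RFDEC of this class is at least of order $\min\{1,SA/\gamma\}$, so a better bound on that coefficient cannot give this rate.
- **For $A\le\sqrt S$, model estimation has the larger factor $A\sqrt S$** (Section 4). At logarithmic horizon, learning the model before planning therefore loses a factor $\sqrt A$, up to logarithms.
- Both lower bounds allow fully adaptive learners. They use a second-moment argument with a potential built from positive semidefinite kernels (Lemma C.2).

**Related work** Appendix A discusses earlier results and the origins of our tools.

## 2 Preliminaries

**Block MDPs** Let $\mathcal X=[O]$, $S\le O$ and $A,H\ge2$. The class $\mathcal P$ consists of the kernels
$$P(y|x,a)=p(f(y)|f(x),a)\,q(y).$$
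Here $f:\mathcal X\to[S]$ is the decoder, and $q$ is a probability vector on each nonempty *class* $f^{-1}(s)$. All of $f,p,q$ are unknown.

Episodes start at a known $x_1$ that is alone in its class. An unknown initial law of the same block form is covered by adding one state and one step. Before each episode the learner picks a Markov policy $\pi$. It then observes $(x_1,a_1,\dots,x_H,a_H)\sim\mathbb P^\pi$. The occupancy
$$d^\pi(x)=\frac1{H-1}\sum_{h<H}\mathbb P^\pi(x_h=x)$$
is proportional to $q$ on each class.

A *probe* of a mixture of policies $\nu$ follows $\pi\sim\nu$ to a uniformly random step $h<H$. There it sees $x\sim d^\nu$, chooses an action, and records the next observation.

**Learning goals** A reward is a family $R_h(x,a)\ge0$ with $\sum_h\max R_h\le1$. After exploring, a reward-free learner outputs a policy $\hat\pi_R$ for every $R$. A model estimator outputs a kernel $\bar P$. Their losses are
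$$\mathbf{SubOpt}_{\rm rf}=\sup_R\Big(\max_\pi V_R^\pi-V_R^{\hat\pi_R}\Big),\qquad \mathbf{Err}_{\rm me}=\sup_\pi D_{\rm TV}(\mathbb P^\pi,\bar{\mathbb P}^\pi).$$
Let $T_{\rm rf}(\varepsilon)$ and $T_{\rm me}(\varepsilon)$ be the fewest episodes with which some learner has loss at most $\varepsilon$ with probability $2/3$ on every $P\in\mathcal P$.

**Notation** Put $L=O+S^2A$ and $\iota=\lceil C_0\log(OSAHT/\delta)\rceil$, where $C_0$ is a large constant. The symbols $\lesssim$ and $\widetilde{\mathcal O}$ hide powers of $\iota$. The letters $c,C$ are absolute constants, and $\mathrm{poly}$ is a fixed polynomial in $S,A,H,\iota$. We write $D_{\rm H}^2(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2^2$ and $\mu(g)=\sum_x\mu(x)g(x)$. "With high probability" means with failure probability $e^{-c\iota}$.

## 3 Reward-free learning

**Algorithm description** Algorithm 1 keeps a list of regions whose transitions are not yet certified. Each round fits one model to all of them and retires those that pass a test.

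> **Algorithm 1: Fit, Test, Retire** (budget $T$, threshold $k_0=SA$)
>
> Compute the rough model $\tilde P=(\tilde f,\tilde p,\tilde q)$ of Lemma B.2, with occupancies $\tilde d^\pi$. Discard $x$ if $\tilde q(x)<1/(OT)$ or $\max_\pi\tilde d^\pi(x)=0$. Group the other observations by $\tilde f(x)$ and $\lfloor\log_2\tilde q(x)\rfloor$.
>
> This gives *cells* $\mathcal X_1,\dots,\mathcal X_m$ of sizes $n_i$, with $m\le S\iota$. Let $\mathcal X_i^\circ$ be the part of $\mathcal X_i$ not yet discarded. All pairs $(i,a)$ start *active*.
>
> Repeat for at most $\iota$ rounds, while the active set $\mathcal I$ is nonempty. Write $\mathcal A_i=\{a:(i,a)\in\mathcal I\}$.
>
> 1. **Design.** Set $\alpha_i=|\mathcal A_i|/|\mathcal I|+n_i/O+1/m$. Choose a mixture $\nu$ maximizing $\sum_i\alpha_i\log\tilde d^\nu(\mathcal X_i)$, and put $k_i=T\tilde d^\nu(\mathcal X_i)/(L\alpha_i)$. Cell $i$ is *live* if $k_i\ge k_0$. Retire the active pairs of all other cells with arbitrary estimates.
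> 2. **Discard.** Run $\iota T$ probes of $\nu$. In live cells, discard every $x$ seen fewer than $\iota T\tilde d^\nu(x)/8$ times.
> 3. **Fit.** Run $T$ probes of $\nu$, playing a uniformly random active action where there is one. Compute the maximum likelihood estimate $\hat P\in\mathcal P$.
> 4. **Test.** In each live cell, run the test of Lemma C.1. Retire the actions it returns, recording $\bar P=\hat P$ on those pairs.

To plan, put $S_0=\min\{A,S\iota\}$ and define
$$\|g\|_i=\max_{B\subseteq[A],\,|B|\le S_0}\ \frac1{n_i}\sum_{x\in\mathcal X_i^\circ}\max_{a\in B}|g(x,a)|.$$
Given $R$, set $\hat g_H=0$ and $\hat V_h=\max_a(R_h+\hat g_h)$. For $h<H$, choose $\hat g_h$ on $\mathcal X_i^\circ\times[A]$ to minimize $\|g-\bar P\hat V_{h+1}\|_i$. The minimum is over matrices with at most $S$ distinct rows and entries in $[0,\max\hat V_{h+1}]$. Set $\hat g_h=0$ on discarded observations, and output the greedy policy.

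**Theorem 1 (Reward-free upper bound).** *Algorithm 1 uses $\widetilde{\mathcal O}(T)$ episodes. With probability at least $1-\delta$,*
$$\mathbf{SubOpt}_{\rm rf}\lesssim H\sqrt{\frac{\sqrt{SA}\,L}{T}}+\mathrm{poly}\cdot\frac LT.$$

For $\varepsilon\le1/\mathrm{poly}$, this improves (1) by a factor $\sqrt{SA}$.

**Proof overview** With $k$ visits per observation, maximum likelihood has average squared error about $1/k$. The difficulty is to locate the regions where the error is much larger.

We repeat one action many times at each sampled observation. A policy then agrees with $r\approx O/(SA)$ of these choices in a typical cell. If it can exploit an error, the errors at these $r$ observations all correlate with one value function. They therefore add up when the samples are pooled. Scanning all sets of size $r$ detects squared error $\sqrt{O/r}/k\approx\sqrt{SA}/k$.

The scan certifies only policies that use few actions per cell. A girth argument shows that the projection in the planner removes this restriction. The proof is in Appendices C.1–C.3.

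**Lower bound** The square root is necessary.

**Theorem 2 (Reward-free lower bound).** *If $256\le S\le O$, $H\ge\log_2S$ and $\varepsilon\le c/\sqrt{\log O}$, then $T_{\rm rf}(\varepsilon)\ge c\,O\sqrt{SA}/\varepsilon^2$.*

**Relationship with the RFDEC** The same instances show that the factor $SA$ in (1) is not slack in the bound on the RFDEC (CMB, Definition 8).

**Proposition 3.** *If $256\le S\le O$ and $H\ge\log_2S$, then $\mathcal P$ with all rewards has $\overline{\rm rfdec}_\gamma\ge c\min\{1,SA/\gamma\}$.*

## 4 All-policy model estimation

Total variation also counts errors that point in different directions at different observations. Such errors cancel under pooling.

**Algorithm and guarantee** We run Algorithm 1 with a larger threshold $k_0=\mathrm{poly}$, retire whole cells using the collision test of Lemma D.1, and output $\bar P$.

**Theorem 4 (Estimation upper bound).** *If $O\ge(SAH\iota)^C$, this algorithm uses $\widetilde{\mathcal O}(T)$ episodes. With probability at least $1-\delta$,*
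$$\mathbf{Err}_{\rm me}\lesssim H\sqrt{\frac{A\sqrt S\,O}{T}}+\mathrm{poly}\cdot\frac OT.$$

**Lower bound** We hide order $S$ latent states in one region. Each is perturbed in its own orthogonal direction, under a single action.

**Theorem 5 (Estimation lower bound).** *If $S\ge256$, $O\ge S^7$, $H\ge\log_2S$ and $\varepsilon\le c/\sqrt{\log O}$, then*
$$T_{\rm me}(\varepsilon)\ge c\,O\min\{A\sqrt S,\,S\}/\varepsilon^2.$$

Both proofs are in Appendix D. Together, the four theorems give the following.

**Corollary 6.** *Let $S\ge256$, $H\ge\log_2S$ and $\min\{O,1/\varepsilon\}\ge(SAH\log(O/\varepsilon))^C$. Then*
$$\frac{cO\sqrt{SA}}{\varepsilon^2}\le T_{\rm rf}(\varepsilon)\lesssim\frac{H^2O\sqrt{SA}}{\varepsilon^2}.$$
*If also $A\le\sqrt S$, then*
$$\frac{cOA\sqrt S}{\varepsilon^2}\le T_{\rm me}(\varepsilon)\lesssim\frac{H^2OA\sqrt S}{\varepsilon^2}.$$

For $H=\lceil\log_2S\rceil$, both rates are sharp up to logarithms.

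## 5 Conclusion

In the regime of Corollary 6, the exploration factor enters the cost of reward-free learning only through its square root. We have not determined the dependence on $H$, the optimal lower-order terms, or the estimation rate for $A>\sqrt S$. Our algorithms search over exponentially many sets, and we do not know whether efficient algorithms attain these rates.

## A Related work

**Reward-free RL and the DEC** Jin et al. (2020) introduced reward-free exploration. Foster et al. (2023) tightened the DEC bounds up to the estimation term. We locate the true rate within that remaining gap for one natural class.

**Block MDPs with arbitrary decoders** Jedra et al. (2023) match their $O/\varepsilon^2$ lower bound up to logarithms. They treat $S,A$ as constants, and assume bounded ratios among transition probabilities, class sizes and emissions. Van Vuren et al. (2025) prove regret bounds under related reachability and identifiability conditions.

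Lee et al. (2023) solve the bandit analogue at rate $S(O+A)/\varepsilon^2$ for $S\le A$. From them we borrow the idea of repeating one action at a context, at several accuracy levels.

**Tools** Fitting, testing and retiring follows collaborative learning (Blum et al., 2017). Step 1 is a Kiefer–Wolfowitz (1960) design, used for exploration by Li et al. (2024). Lemma B.2 follows the iterative cover construction of Agarwal et al. (2020), and Lemma B.4 adapts the greedy spanner argument of Althöfer et al. (1993).

Our tests draw on Chan et al. (2014), the domain splitting of Diakonikolas & Kane (2016), and the high-confidence testing rate of Diakonikolas et al. (2018).

The lower bounds use Paninski's (2008) paired perturbations and extend the second-moment method of Ingster & Suslina (2003) to adaptive sampling with budgets. A related square-root threshold occurs in nonadaptive bipartite block models (Florescu & Perkins, 2016).

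## B Technical tools

The pointwise inequality $\mu\le2\mu'+2(\sqrt\mu-\sqrt{\mu'})^2$ gives, for $g\ge0$,
$$\mu(g)\le2\mu'(g)+2\|g\|_\infty D_{\rm H}^2(\mu,\mu').\tag{2}$$
For kernels $P,P'$, let $e(x)=\sum_aD^2_{\rm H}(P(\cdot|x,a),P'(\cdot|x,a))$. Replacing $P$ by $P'$ one step at a time, the triangle inequality gives
$$D_{\rm H}^2(\mathbb P^\pi,\mathbb P'^\pi)\le H^2d^\pi(e),\qquad D_{\rm TV}(\mathbb P^\pi,\mathbb P'^\pi)\le H\,d^\pi\big(\max_aD_{\rm TV}(P,P')\big).\tag{3}$$
Either model's occupancy may be used.

**Lemma B.1 (Maximum likelihood).** *Given $t\le T$ independent transitions with $(x,a)\sim\mu$, with high probability $\mathbb E_\mu D_{\rm H}^2(P,\hat P)\le L\iota/t$.*

*Proof.* Round $p$ and $q$ up to multiples of $1/(3OT^2)$. This produces at most $S^O(6OT^2)^L$ functions $U$. Each $P'\in\mathcal P$ lies below one with $\sum_y(U-P')(y|x,a)\le T^{-2}$. Hence
$$\mathbb E\sqrt{U/P}\le1-\tfrac12\mathbb E_\mu D_{\rm H}^2(P,P')+1/T.$$
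Apply Markov's inequality to the product over the sample, and take a union bound over $U$. No $P'$ with error above $L\iota/t$ is then as likely as $P$. ∎

**Lemma B.2 (Rough model).** *With $\widetilde{\mathcal O}(T)$ episodes one can find $\tilde P\in\mathcal P$ with the following property. Let $e$ compare $P$ with $\tilde P$. With high probability, for every $\pi$, both $D_{\rm H}^2(\mathbb P^\pi,\tilde{\mathbb P}^\pi)$ and $\tilde d^\pi(e)$ are at most $\xi:=\mathrm{poly}\cdot L/T$.*

*Proof.* Keep a list $\Psi$ of policies, initially containing one arbitrary policy, and put $w=\sum_{\pi\in\Psi}d^\pi$. Repeat the following $S\iota$ times:

- Fit $\tilde P$ to $\lceil T/S\rceil$ probes of $\mathrm{Unif}(\Psi)$ with uniform actions.
- For each class $j$ of $\tilde P$, append a policy $\pi_j$ maximizing $\tilde d^\pi(j)$.

By Lemma B.1, every fit satisfies $w(e)\le\zeta$ for a fixed $\zeta=\mathrm{poly}\cdot L/T$.

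If $d^{\pi_j}(s)>w(s)+\zeta$ for a true class $s$, then $w(s)+\zeta$ is below one and at least doubles. This can happen in at most $S\lceil\log_2T\rceil$ iterations. So in some iteration before the last, $d^{\pi_j}(s)\le w(s)+\zeta$ for all $j,s$.

In that iteration $d^{\pi_j}(e)\le3AS\zeta$, because all occupancies are proportional on each class. By (3) and (2), $\tilde d^{\pi_j}(e)\le\mathrm{poly}\cdot\zeta$. Since $\tilde d^\pi\le\sum_j\tilde d^{\pi_j}$, (3) bounds the trajectory distance of every policy by $\mathrm{poly}\cdot\zeta$. Two applications of (2) now give
$$d^\pi(s)\le4\sum_jd^{\pi_j}(s)+\mathrm{poly}\cdot\zeta.$$
In the last iteration we therefore have $d^\pi(s)\le4w(s)+\mathrm{poly}\cdot\zeta$, and so $d^\pi(e)\le\mathrm{poly}\cdot\zeta$. By (3) and (2), the last fit has both properties. ∎

**Lemma B.3 (A tolerant statistic).** *Let $\lambda,w\in\mathbb R_+^O$, and let all $N_y,N'_y\sim\mathrm{Poi}(\lambda_y)$ be independent. With $\varphi(v)=\mathbb E\sqrt{\mathrm{Poi}(v)}$, put*
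$$Z=\sum_y\big(\sqrt{N_y}-\varphi(w_y)\big)\big(\sqrt{N'_y}-\varphi(w_y)\big),\qquad F=\sum_y\big(\varphi(\lambda_y)-\varphi(w_y)\big)^2.$$
*Then*
$$F\le4\|\sqrt\lambda-\sqrt w\|_2^2,\qquad\|\lambda-w\|_1^2\le4F(\|\lambda\|_1+\|w\|_1+O).$$
*Moreover, $|Z-F|\le F/2+C(\sqrt{Ot}+t)$ with probability at least $1-6e^{-t}$.*

*Proof.* For $N\sim\mathrm{Poi}(v)$ we have $\varphi'(v)=\mathbb E(\sqrt{N+1}+\sqrt N)^{-1}$. Jensen's inequality and $\mathbb E(N+1)^{-1}\le1/v$ give
$$\tfrac12(v+1)^{-1/2}\le\varphi'(v)\le v^{-1/2}.$$
The first two claims follow by integration and Cauchy–Schwarz.

The Poisson Chernoff bound gives $\Pr(|\sqrt N-\sqrt v|\ge u)\le2e^{-u^2}$. So the variables $\sqrt{N_y}-\varphi(\lambda_y)$ are centered and $C$-sub-Gaussian. Thus $Z-F$ consists of two $C\sqrt F$-sub-Gaussian sums and a sum of $O$ independent centered sub-exponential variables. Bernstein's inequality gives the last claim. ∎

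**Lemma B.4 (Few coordinates suffice).** *For any $2S$ points of $[0,1]^A$, there is $B\subseteq[A]$ with $|B|\le S_0$ such that every pair $u,v$ of them satisfies*
$$\|u-v\|_\infty\le\iota\max_{a\in B}|u_a-v_a|+1/T.$$

*Proof.* Let $\ell=2\lceil\log_2 2S\rceil+2$. Consider each scale $\eta=1/2,1/4,\dots,2^{-\lceil\log_2T\rceil}$. While some pair has distance at least $\eta$ but distance below $\eta/\ell$ on $B$, add a coordinate attaining its distance to $B$. Record the pair as an edge.

The edges of one scale contain no cycle of length at most $\ell$. Otherwise, take the coordinate added for the earliest edge of the cycle. That edge has length at least $\eta$ there, while every other edge has length below $\eta/\ell$. This violates the triangle inequality.

A graph with $2S$ vertices and $4S$ edges has a subgraph of minimum degree three, and hence a cycle of length at most $\ell$. So each scale adds fewer than $4S$ coordinates. Every distance above $1/T$ is preserved within a factor $2\ell$. ∎

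## C Proofs for Section 3

### C.1 The scan test

For a live cell, put
$$h_{i,a}=\frac1{n_i}\sum_{x\in\mathcal X_i^\circ}D_{\rm H}^2\big(P(\cdot|x,a),\hat P(\cdot|x,a)\big).$$

**Lemma C.1.** *Condition on $\hat P$. There is a test that returns $\mathcal A'\subseteq\mathcal A_i$ and, with high probability, has the following properties.*

1. *It requests $\lesssim k_iL\alpha_i/n_i$ transitions at each $x\in\mathcal X_i^\circ$.*
2. *$|\mathcal A_i\setminus\mathcal A'|$ is at most a random variable of mean at most $\iota^{-2}k_i\sum_{a\in\mathcal A_i}h_{i,a}$.*
3. *For all $V\in[0,1]^{\mathcal X}$ and all $B\subseteq\mathcal A'$ with $|B|\le S_0$,*
$$\frac1{n_i}\sum_{x\in\mathcal X_i^\circ}\max_{a\in B}\big|(P-\hat P)V\big|(x,a)\lesssim(SA)^{1/4}k_i^{-1/2}.$$

*Proof.* Write $k=k_i$ and $r=2\lceil\iota^3L\alpha_i/A\rceil$. Since $\alpha_i\ge1/(S\iota)$ and $L=O+S^2A$,
$$r\ge\iota S_0,\qquad O/r\le SA,\qquad Ar\lesssim L\alpha_i.$$

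*The test.* Let $u$ range over $1/2,1/4,\dots$, down to the first value at most $1/k$. For each $u$ and each $a\in\mathcal A_i$, draw $r/u$ independent uniform elements of $\mathcal X_i$. Each draw $x\in\mathcal X_i^\circ$ defines a *row* $(x,a)$ of scale $u$. For each row, request two independent batches of $\mathrm{Poi}(ku)$ transitions.

With high probability, each $x$ occurs in at most $2Ar/(un_i)+\iota$ rows of scale $u$. As $L\alpha_i\ge n_i$, this gives property 1.

For a set $W$ of $r/2$ rows of one scale, pool the first batches and pool the second batches. Apply Lemma B.3 with
$$\lambda=ku\sum_{(x,a)\in W}P(\cdot|x,a),\qquad w=ku\sum_{(x,a)\in W}\hat P(\cdot|x,a).$$
Each scale has at most $(2Ark)^{r/2}$ such sets. So with high probability all of them satisfy
$$|Z_W-F_W|\le F_W/2+\iota(\sqrt{Or}+r).\tag{4}$$
Put $\tau=\iota^4(S_0r+\sqrt{Or})$. Call $\mathcal A'$ *acceptable* if $Z_W\le\tau$ whenever $W$ uses at most $S_0$ distinct actions, all in $\mathcal A'$. Return a largest acceptable set.

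*Property 2.* Call $a$ *quiet* if the sum of $ku\,D_{\rm H}^2(P,\hat P)$ over its rows of all scales is at most $\iota^3r$. This sum has mean at most $\iota krh_{i,a}$. So $a$ fails to be quiet with probability at most $kh_{i,a}/\iota^2$.

If $W$ uses at most $S_0$ actions, all quiet, then $F_W\le4S_0\iota^3r$. By (4), the set of quiet actions is acceptable.

*Property 3.* Replacing $V$ by $1-V$ changes the sign of $(P-\hat P)V$, so it suffices to bound positive parts. For each $B\subseteq\mathcal A_i$ with $|B|\le S_0$, fix a $V$ that maximizes the sum over $\mathcal X_i^\circ$ of
$$g(x)=\max_{a\in B}\big[(P-\hat P)V(x,a)\big]_+.$$
Fix a maximizing action $b(x)$, and set $g=0$ on $\mathcal X_i\setminus\mathcal X_i^\circ$. These choices do not depend on the test data. Let $g^*(u)$ be the largest $v$ such that $g\ge v$ on at least a fraction $u$ of $\mathcal X_i$.

Suppose $g^*(u)>0$. Count the rows of scale $u$ with $a=b(x)$ and $g(x)\ge g^*(u)$. This is a sum of independent indicators with mean at least $r$. It is therefore at least $r/2$, except with probability $e^{-r/8}$. Since $r\ge\iota S_0$, this holds for all $B$ and $u$ at once.

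Let $W$ consist of $r/2$ such rows. Testing against $V$ gives $\|\lambda-w\|_1\ge kur\,g^*(u)/2$. If $B\subseteq\mathcal A'$, then (4) gives $F_W\le4\tau$. By Lemma B.3,
$$\big(ug^*(u)\big)^2\le C\tau\Big(\frac1{kr}+\frac O{k^2r^2}\Big)\lesssim\frac{\sqrt{SA}}k.$$
Here we used $S_0\lesssim\sqrt{SA}$ and $O/r\le SA\le k$. Finally, the average of $g$ is at most $1/k+\sum_uug^*(u)$. ∎

### C.2 Properties of a round

These properties are used for Theorems 1 and 4.

**Design** We have $\sum_i\alpha_i\le3$. First-order optimality of $\nu$ gives $\sum_i\alpha_i\tilde d^\pi(\mathcal X_i)/\tilde d^\nu(\mathcal X_i)\le3$ for every $\pi$. Hence
$$\sum_i\frac{\tilde d^\pi(\mathcal X_i)}{k_i}\le\frac{3L}T,\qquad\tilde d^\pi\le3m\,\tilde d^\nu\ \text{ on every cell}.\tag{5}$$

**Discarding** In a live cell, $T\tilde d^\nu(x)\ge k_iL\alpha_i/(2n_i)\ge1/2$. By Chernoff's bound, newly discarded observations have $d^\nu(x)<\tilde d^\nu(x)/4$. Retained ones have
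$$Td^\nu(x)\ge\frac{T\tilde d^\nu(x)}{16}\ge\frac{k_iL\alpha_i}{32n_i}.\tag{6}$$
The newly discarded set thus has $\tilde d^\nu$-mass at most $4D_{\rm H}^2(d^\nu,\tilde d^\nu)\le4\xi$. By (5), everything ever discarded has $\tilde d^\pi$-mass at most $1/T+12m\iota\xi$.

**Serving the tests** By (6), $\widetilde{\mathcal O}(T)$ probes serve all the requests in property 1, with high probability. At each visit to $x$, play the action of its next outstanding request.

**Fitting** Combine Lemma B.1, (6) and $\alpha_i\ge|\mathcal A_i|/|\mathcal I|$. This gives
$$\frac1{|\mathcal I|}\sum_{(i,a)\in\mathcal I,\ i\text{ live}}k_ih_{i,a}\le32\iota.\tag{7}$$

**Transfer to the true model** Suppose that $g_h:\mathcal X\to[0,1]$ satisfy $\sum_{x\in\mathcal X_i^\circ}g_h(x)\le n_ib_i$ for all $h,i$. Under $\tilde P$, the law of $x_h$ is constant on each cell up to a factor two. So (2) and the bound on the discarded mass give, for every $\pi$,
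$$\sum_{h<H}\mathbb E^\pi g_h(x_h)\le4H\sum_i\tilde d^\pi(\mathcal X_i)\,b_i+\mathrm{poly}\cdot\frac LT.\tag{8}$$

### C.3 Proof of Theorem 1

By (7) and property 2, each round reduces the expected number of active pairs by a factor of at least four, outside the failure events. With high probability none remains after $\iota$ rounds.

Let $k_i^t$ be the value of $k_i$ in round $t$. Split any set $B$ according to the round in which its actions were retired. A cell that is not live has error at most $1\le k_0/k_i^t$. Property 3 therefore gives, for all $V\in[0,1]^{\mathcal X}$,
$$\|(P-\bar P)V\|_i\lesssim b_i:=\sum_t\Big(\frac{(SA)^{1/4}}{\sqrt{k_i^t}}+\frac{k_0}{k_i^t}\Big).$$

Fix a reward. The matrix $P\hat V_{h+1}$ is feasible in the planner's projection, so $\|\hat g_h-P\hat V_{h+1}\|_i\lesssim b_i$. On one cell, these two matrices have at most $2S$ distinct rows in total. By Lemma B.4, the error $g_h=\max_a|\hat g_h-P\hat V_{h+1}|$ satisfies
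$$\frac1{n_i}\sum_{x\in\mathcal X_i^\circ}g_h(x)\lesssim b_i+\frac1T.$$
Telescoping gives
$$\hat V_1(x_1)-V_R^\pi\ge\sum_{h<H}\mathbb E^\pi(\hat g_h-P\hat V_{h+1})(x_h,a_h),$$
with equality for the greedy policy. Its suboptimality is thus at most $2\max_\pi\sum_{h<H}\mathbb E^\pi g_h(x_h)$. Apply (8), then Cauchy–Schwarz and (5). None of the events used depends on the reward. ∎

### C.4 Adaptive second moments

Let $\omega$ have a prior on a finite set, and let $\omega'$ be an independent copy. Suppose experiment $e$ has likelihood ratio $\ell_e(\omega)$ with respect to a null model. Put
$$\theta_e(\omega,\omega')=\mathbb E_0[\ell_e(\omega)\ell_e(\omega')]-1.$$
Write $K\succeq K'$ if $K-K'$ is a positive semidefinite kernel. Products of kernels are pointwise, and they preserve positive semidefiniteness.

**Lemma C.2.** *Consider an adaptive strategy whose vector $N$ of experiment counts stays in a finite admissible set. Suppose there are kernels $K_N\succeq1$ such that $K_N\succeq(1+\theta_e)K_{N+e}$ for every admissible step. Then the mixture law and the null law of the transcript satisfy*
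$$1+\chi^2\le\mathbb E\,K_0(\omega,\omega').$$

*Proof.* Let $\mathcal L_t(\omega)$ be the likelihood ratio after $t$ experiments, and put
$$\Phi_t=\mathbb E_{\omega,\omega'}\big[K_{N_t}(\omega,\omega')\mathcal L_t(\omega)\mathcal L_t(\omega')\big].$$
Condition on the past and on the next experiment $e$. Under the null, the mean of $\Phi_{t+1}$ is the same quadratic form in $\mathcal L_t$ with kernel $(1+\theta_e)K_{N_t+e}$. So $\Phi_t$ is a supermartingale. Also $\Phi_t\ge(\mathbb E_\omega\mathcal L_t)^2$, since $K_{N_t}\succeq1$. Take expectations at the final time. ∎

**The null model** Let $M$ be the largest power of two with $M\le S/8$. Put $n=\lfloor O/(4M)\rfloor$ and $D=Mn\ge O/8$.

A deterministic binary tree leads to $M$ *sources*. Action 1 goes left and all other actions go right. Each source emits uniformly from its own $n$ observations. From any of these, every action leads to a uniform *outcome* $(y,b)\in[D]\times\{\pm1\}$. Outcomes lead to an absorbing class that holds all remaining observations. An outcome is observed at step $\log_2M+2\le H$.

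Our alternatives change transitions out of one source. Their entries depend only on the classes of the two endpoints, so they are Block MDPs with uniform emissions. Set $\Delta=40\varepsilon$ and $c_1=1/200$.

**Budgets** Fix a learner with $T\le kD/40$, where $k\ge C\log O$. Suppose a source has at most $T/M$ expected visits under the null. With probability $0.95$ it has at most $kn/2$ visits. By Chernoff's bound, with probability $0.94$ none of its observations is seen more than $k$ times.

We stop the learner just before it would exceed a budget. In both proofs below, stopping has null probability at most $0.11$, and the stopped transcript has $\chi^2\le0.04$. Every event $E$ of the unstopped interaction then satisfies
$$\Pr\nolimits_0(E)\le\Pr\nolimits_{\rm mixture}(E)+0.21.\tag{9}$$
Let $E$ be the event that the output is $\varepsilon$-correct for the null. If no output is correct for both the null and an alternative, (9) rules out success probability $2/3$.

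### C.5 Proofs of Theorem 2 and Proposition 3

Take $k=\lfloor c_1\sqrt{MA}/\Delta^2\rfloor$, which is at least $C\log O$ by the assumption on $\varepsilon$. Choose a source as above. Choose an action $a^*$ played there at most $T/(MA)$ times in expectation under the null. Give $a^*$ the additional budget $\ell=\lfloor kn/(2A)\rfloor$, which is exceeded with null probability at most $0.05$.

Draw independent uniform signs $z_x$ and $\sigma_y$. For $x$ in this source, set
$$P_\omega\big((y,b)|x,a^*\big)=\frac{1+\Delta z_x\sigma_yb}{2D}.$$
This splits the source into two classes by $z_x$, and the outcomes into two by $\sigma_yb$. There are fewer than $S$ classes in all.

*Indistinguishability.* Put $\theta=\frac{\Delta^2}D\sum_y\sigma_y\sigma'_y$. Playing $a^*$ at $x$ has kernel $\phi_x=z_xz_x'\theta\succeq0$. Take
$$K_N=(1+k\theta^2)^{\ell-|N|}\prod_x\big(1+(k-N_x)\phi_x\big).$$
The condition of Lemma C.2 holds because, for $1\le r\le k$,
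$$(1+k\theta^2)(1+r\phi_x)-\big(1+(r-1)\phi_x\big)(1+\phi_x)=(k-r+1)\theta^2+kr\theta^2\phi_x\succeq0.$$
Averaging over $z$ removes the product from $K_0$. Since an average of signs is sub-Gaussian,
$$1+\chi^2\le\mathbb Ee^{\ell k\theta^2}\le(1-2\ell k\Delta^4/D)^{-1/2}\le(1-c_1^2)^{-1/2}<1.04.$$

*Incompatibility.* Fix an alternative. Negating both $z$ and $\sigma$ leaves it unchanged, so assume that at least half of the $z_x$ equal $+1$.

Give reward $\frac12\mathbf 1\{b=\sigma_y\}$ at the outcome. At the source step, give reward $\Delta/8$ unless $a^*$ is played in the chosen source. Let $u$ be the probability that a policy plays $a^*$ there. It is the same in both models.

The policy has suboptimality $u\Delta/8$ under the null, and at least $(\frac12-u)\Delta/8$ under the alternative. The sum is at least $\Delta/16>2\varepsilon$. By (9), $T_{\rm rf}(\varepsilon)>kD/40$. This proves Theorem 2.

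For Proposition 3, use the null as the reference model and let $\Delta\in(0,1]$ be free. Any exploration distribution plays some source–action pair with probability at most $1/(MA)$. An alternative planted there has expected squared Hellinger distance at most $\Delta^2/(MA)$ from the null.

For the reward above, every output distribution has suboptimality at least $\Delta/32$ in one of the two models. So the RFDEC is at least $\Delta/32-\gamma\Delta^2/(MA)$. Take $\Delta=\min\{1,MA/(64\gamma)\}$. ∎

## D Proofs for Section 4

### D.1 A collision test that tolerates Hellinger error

Collision counts measure $\ell_2$ error, which can be large even when Hellinger error is small. The next lemma uses the block structure to remove the entries responsible for this.

Consider $n$ rows with kernels $P_x(\cdot|a)$, at most $S+1$ of them distinct. Rows with the same kernel form a class. We identify a kernel with the law of $(a,y)$ under a uniform action. We know candidates $\hat P_x$ and a reference $Q$. Put $\bar h=\frac1n\sum_xD_{\rm H}^2(P_x,\hat P_x)$.

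**Lemma D.1.** *Let $SA\iota\le\Gamma\le\mathrm{poly}$. Suppose that*
$$n,k\ge\Gamma^{25},\qquad \frac O\Gamma\le n\le\Gamma O,\qquad\bar h\le\frac\Gamma k,\qquad\frac1n\sum_xD_{\rm H}^2(P_x,Q)\le\frac\Gamma k.$$
*There is a test using $\lesssim k$ transitions per row that, with high probability, accepts if $\bar h\le\iota^2/k$ and accepts only if*
$$\frac1n\sum_x\max_a\|P_x(\cdot|a)-\hat P_x(\cdot|a)\|_1\lesssim\sqrt{\frac{A\,(1+\sqrt{O/n})}{k}}.$$

*Proof.* **Step 1: flattening.** Split each $(a,y)$ into $1+\lfloor OQ(y|a)\rfloor$ equally likely *columns*. Pad with columns of probability zero, so that each action has $2O$ columns. Distances are unchanged. There are $D=2AO$ columns, each with $Q(c)\le2/D$.

Put $\theta=2k/D$. Take $\mathrm{Poi}(k)$ samples per row, and add independent $\mathrm{Poi}(\theta-kQ(c))$ counts to each entry. The resulting $N_{xc}$ are independent Poisson variables with means
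$$\Lambda_{xc}=\theta+k\big(P_x(c)-Q(c)\big)\ge kP_x(c).$$
The average of $|\Lambda_{xc}-\theta|$ is at most $\theta\sqrt{\Gamma/k}$. Put $k_1=D\theta$, $k_2=n\theta$ and $\beta=\Gamma^{-5}$. Both $k_1$ and $k_2$ lie in $[k/\Gamma^2,k\Gamma]$.

Write $N(X,Y)$ and $\Lambda(X,Y)$ for sums over a rectangle. By Bernstein's inequality and a union bound, with high probability all row sets $X$ and column sets $Y$ satisfy
$$|N(X,Y)-\Lambda(X,Y)|\le\tfrac12\Lambda(X,Y)+\iota(|X|+|Y|).\tag{10}$$
Similarly, $N(X,\cdot)$ and the number of columns hit by $X$ each deviate from their means by at most $\sqrt{\iota|X|\Lambda(X,\cdot)}+\iota|X|$. This is at most $\beta k_1|X|$ whenever $\Lambda(X,\cdot)\le3k_1|X|$. The transposed statements also hold.

**Step 2: cleaning.** Find sets $X^\circ$ and $Y^\circ$ that omit at most a fraction $2\beta$ of the rows and of the columns. We require that all $X\subseteq X^\circ$ and $Y\subseteq Y^\circ$ satisfy:

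- (a) $N(X,Y)\le4\theta|X||Y|+\iota(|X|+|Y|)$.
- (b) $N(X,\cdot)\le(1+2\beta)k_1|X|$, and $X$ hits at least $D(1-e^{-\theta|X|})-2\beta k_1|X|$ of the $D$ columns.
- (c) The transpose of (b) holds for $Y$, with $k_2$ and $n$ in place of $k_1$ and $D$.

To see that such sets exist, make three deletions:

1. Delete rows and columns whose average of $|\Lambda-\theta|$ exceeds $\beta\theta$.
2. Delete rows whose class has fewer than $\beta n/(S+1)$ members.
3. Delete columns on which any of the other classes has $\Lambda>2\theta$.

Since $\sqrt{\Gamma/k}\le\beta^2/(S+1)$, Markov's inequality bounds each deleted fraction by $\beta$. Conditions (a)–(c) follow from Step 1, because $1-e^{-v}$ is 1-Lipschitz on $\mathbb R_+$.

**Step 3: large entries contribute little.** Take any sets satisfying (a)–(c). Let $\psi(v)=e^{-v}-1+v\ge0$. For $X\subseteq X^\circ$, (b) and (10) give $\Lambda(X,\cdot)\le3k_1|X|$. Combining the two parts of (b) with the deviation bounds then gives
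$$e^{-\theta|X|}\sum_c\psi\big(\Lambda(X,c)-\theta|X|\big)\le6\beta k_1|X|.\tag{11}$$

Let $X$ be the part of one class in $X^\circ$. Let $Y\subseteq Y^\circ$ be the columns where its entries lie in $[\lambda,2\lambda)$, for some $\lambda\ge\iota\theta$. By (a) and (10),
$$\lambda\min\{|X|,|Y|\}\le16\iota.$$
Suppose $\lambda|X|\le16\iota$. Then $\theta|X|\le16$, and each column of $Y$ contributes at least $c(\lambda|X|)^2/\iota$ to (11). Hence $\lambda^2|X||Y|\le C\iota\beta k_1$. In the other case, (c) gives the same bound with $k_2$. Summing over classes and dyadic values of $\lambda$,
$$\frac D{2nk^2}\sum_{X^\circ\times Y^\circ}\Lambda_{xc}^2\,\mathbf 1\{\Lambda_{xc}\ge\iota\theta\}\le\frac{C\Gamma^4\beta}k\le\frac1k.\tag{12}$$

Define
$$\Omega=\{(x,c)\in X^\circ\times Y^\circ:k\hat P_x(c)\le4\theta\},\qquad\mathcal E=\frac D{2n}\sum_\Omega\big(P_x(c)-\hat P_x(c)\big)^2.$$
On entries of $\Omega$ with $\Lambda<\iota\theta$, we have $(P-\hat P)^2\le\frac{C\iota}D(\sqrt P-\sqrt{\hat P})^2$. On the others, $k|P-\hat P|\le\Lambda$. So (12) gives
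$$\mathcal E\le C\iota\bar h+1/k.\tag{13}$$

**Step 4: counting collisions.** Give each row an independent uniform action $a_x$. Take two fresh batches of $\mathrm{Poi}(k)$ transitions under that action, with counts $N^1,N^2$. Summing over $(x,c)\in\Omega$ with $c$ belonging to $a_x$, put
$$Z=\sum\big(N^1_{xc}-kA\hat P_x(c)\big)\big(N^2_{xc}-kA\hat P_x(c)\big),\qquad F=\sum\delta_{xc}^2,$$
where $\delta_{xc}=kA(P_x(c)-\hat P_x(c))$. Let $b=nk^2/O$. Then $\mathbb E[Z\mid(a_x)]=F$ and $\mathbb EF=b\mathcal E$.

An entry with Poisson mean $\lambda\le4k/O+|\delta_{xc}|$ contributes variance $\lambda^2+2\lambda\delta_{xc}^2$. Therefore
$$\mathrm{Var}(Z\mid(a_x))\le C(b+F)+CF\sqrt{b+F}.$$
Put $\tau=\iota^4(1+\sqrt{O/n})/k$, so that $b\tau\ge\iota^4\sqrt b\ge\iota^4$. By Chebyshev's inequality, $|Z-F|\le(F+b\tau)/4$ with probability $0.99$. A trial passes if $Z\le b\tau$. The test accepts if a majority of $\iota$ independent trials pass.

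If $\bar h\le\iota^2/k$, then (13) and Markov's inequality give $F\le b\tau/2$ with probability $0.99$. So the test accepts with high probability.

**Step 5: soundness.** Let $v_{x,a}$ be the $\ell_1$ distance between $P_x(\cdot|a)$ and $\hat P_x(\cdot|a)$, restricted to $\Omega$. Put $t_{x,a}=\min\{v_{x,a}^2,\Gamma^5/k\}$, and let $\bar t$ be its average over all $(x,a)$.

By Cauchy–Schwarz, $\frac1n\sum_xt_{x,a_x}\le2F/b$. The left side has mean $\bar t$ and variance at most $\bar t\,\Gamma^5/(kn)$. If $\bar t\ge10\tau$, then $F>2b\tau$ with probability $0.99$, and the test rejects with high probability. So acceptance implies
$$\frac1n\sum_x\max_a\sqrt{t_{x,a}}\le\sqrt{10A\tau}.$$

Two remainders are left. First, $\frac1n\sum_x\max_av_{x,a}^2\le4A\bar h$. The truncation therefore loses at most $4A\bar h\sqrt{k/\Gamma^5}\le C/\sqrt k$.

Second, the row-averaged $\hat P$-mass outside $\Omega$ is at most $C(\beta+\Gamma/k)\le C\beta$. For deleted columns this follows from (2). For entries with $k\hat P>4\theta$, it follows from $\hat P\le4(\sqrt{\hat P}-\sqrt Q)^2$. By Cauchy–Schwarz, the error outside $\Omega$, summed over actions, is at most
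$$A\big(\bar h+C\sqrt{\bar h\beta}\big)\le C/\sqrt k.\qquad∎$$

### D.2 Proof of Theorem 4

Take $\Gamma=\mathrm{poly}$ large enough and $k_0=\Gamma^{25}$. In a live cell, apply Lemma D.1 with $k=k_i$ and $\lceil L\alpha_i/n_i\rceil$ rows for each observation. Let $Q$ be the common kernel of that cell under $\tilde P$. Rows of discarded observations are simulated, with $P_x=\hat P_x=Q$.

We check the hypotheses. We have $L\alpha_i\le n\le2L\alpha_i$, so $O/(S\iota)\le n\le12O$. The assumption on $O$ gives $n\ge\Gamma^{25}$. By (7), $\bar h\le32\iota m/k_i$. By Lemma B.2, the average squared distance to $Q$ is at most $2\xi/\tilde d^\nu(\mathcal X_i)\le\Gamma/k_i$. By (6), $\widetilde{\mathcal O}(T)$ probes serve all the tests.

By (7), at most a quarter of the active cells are live with $\bar h>\iota^2/k_i$. All cells therefore retire within $\iota$ rounds. Since $O/n\le S\iota$,
$$\frac1{n_i}\sum_{x\in\mathcal X_i^\circ}\max_aD_{\rm TV}(P,\bar P)\lesssim\sum_t\Big(\sqrt{\frac{A\sqrt S}{k_i^t}}+\frac{k_0}{k_i^t}\Big).$$
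Now apply (3), (8), Cauchy–Schwarz and (5), and use $L\le2O$. ∎

### D.3 Proof of Theorem 5

Use the null model, source and budget of Appendix C.4, so that again $D=Mn$. Here $M\ge32$ and $D\ge M^7$. Let $A_0$ be the largest power of two with $A_0\le\min\{A,\sqrt M\}$. Put
$$k=\lfloor c_1A_0\sqrt M/\Delta^2\rfloor,\qquad\kappa=k\Delta^2\le c_1A_0\sqrt M\le c_1M.$$

**The alternatives** Let $\chi_1,\dots,\chi_M$ be distinct nontrivial characters of $\mathbb F_2^{\log_2(2M)}$. Assign each $j$ an action $a(j)\in[A_0]$, with equally many indices per action. Write $j\sim j'$ if $a(j)=a(j')$.

Draw independent uniform group elements $t_y$, signs $z_x$ and labels $j_x\in[M]$. Condition on every label count $n_j$ being at most $2n/M$. This event has probability at least $0.999$. In the chosen source, set
$$P_\omega\big((y,b)|x,a\big)=\frac{1+\Delta\,\mathbf 1\{a=a(j_x)\}\,z_x\chi_{j_x}(t_y)\,b}{2D}.$$
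The pairs $(j_x,z_x)$ and $(t_y,b)$ define at most $6M$ classes, so there are at most $8M\le S$ in all.

Consider the policy that reaches this source and plays $a(j_x)$. Its trajectory laws under the null and under $P_\omega$ are at distance $\Delta/2>2\varepsilon$. So no estimate is correct for both. By (9), it remains to prove $\chi^2\le0.04$.

**The kernels** Fix $x$, and write $j=j_x$ and $j'=j'_x$. Define
$$\rho_{jj'}=\frac1D\sum_y\chi_j(t_y)\chi_{j'}(t'_y),\qquad\phi=\Delta^2z_xz'_x\rho_{jj'},\qquad\eta=\frac{\Delta^4}D,$$
$$I_a=\mathbf 1\{a(j)=a(j')=a\},\qquad I=\sum_aI_a,\qquad G=\frac2{A_0^2}+2\Big(I-\frac1{A_0}\Big).$$
Experiment $(x,a)$ has kernel $I_a\phi$. We use three facts:

- $\phi\succeq0$ and $\phi^2\succeq\eta$. For the second, expand the square: $\eta$ is the sum of the diagonal terms, and every other term is positive semidefinite.
- $G\succeq I_a$. Write $\mathbf 1\{a(j)=a\}=1/A_0+e_a(j)$. Then $I_a\preceq2/A_0^2+2\sum_{a'\le A_0}e_{a'}e_{a'}^\top=G$.
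- $GI_a=gI_a$ for a constant $g\le2$.

Set
$$B_0=1,\qquad B_1=I\phi,\qquad B_2=I(\phi^2-\eta)+\eta G,\qquad B_p=2I\phi^p\quad(p\ge3).$$
These kernels are positive semidefinite, and $B_p\succeq B_{p-1}I_a\phi$ for every $a$. The two cases that are not immediate are
$$B_2-B_1I_a\phi=(I-I_a)(\phi^2-\eta)+\eta(G-I_a),$$
$$B_3-B_2I_a\phi=2(I-I_a)\phi^3+I_a\phi\big(\phi^2-(g-1)\eta\big).$$
By Pascal's rule, $K_r^x=\sum_p\binom rpB_p$ satisfies $K_r^x\succeq(1+I_a\phi)K^x_{r-1}$. So Lemma C.2 applies with $K_N=\prod_xK^x_{k-N_x}$, where $N_x$ counts all visits to $x$.

**Averaging over signs and labels** Put $\gamma=\binom k2\eta$, so that $\gamma n\le c_1^2A_0^2/2$. Averaging over the signs removes the odd values of $p$. Each remaining factor is at least $1-2\gamma>0$. We may therefore drop the conditioning on the primed labels, at a cost of a factor $1.002$. Averaging over those labels gives
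$$1+\chi^2\le1.002\max_{(n_j)}\ \mathbb E_{t,t'}\prod_jF_j^{n_j},$$
where $F_j>0$ is the averaged factor of an observation with label $j$.

Put $v_j=\kappa\max_{j'\sim j}|\rho_{jj'}|$. The average of $G$ over $j'$ is $2/A_0^2$. Hence
$$F_j\le1+\frac{2\gamma}{A_0^2}+\frac\gamma M\sum_{j'\sim j}(D\rho_{jj'}^2-1)+2\Big(\cosh v_j-1-\frac{v_j^2}2\Big).\tag{14}$$

The variables $\chi_j(t_y)\chi_{j'}(t'_y)$ are centered and orthonormal as $(j,j')$ varies. Let $\Xi_y(j,j')$ be their partial sums in $y$. Let $\mathcal G$ be the event that all these sums have absolute value at most $M\sqrt D$. The maximal form of Hoeffding's inequality gives $\Pr(\mathcal G^c)\le2M^2e^{-M^2/2}$.

**Outside $\mathcal G$** By (14),
$$F_j\le e^{2\gamma/A_0^2}\cosh^2v_j\le\exp\big(2\gamma/A_0^2+\min\{v_j^2,2v_j\}\big).$$
Put $s^2=\sum_j\max_{j'\sim j}\rho_{jj'}^2$ and $W=D\min\{s^2,s/\sqrt M\}$. Since $n_j\le2D/M^2$ and $\kappa\le c_1M$,
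$$\prod_jF_j^{n_j}\le e^{c_1^2+4c_1W}.$$

Fix a map $j\mapsto j'$. Any unit linear combination of the corresponding $M$ variables has variance one and is bounded by $\sqrt M$. Apply Bernstein's inequality, with a union bound over the maps and over a $1/2$-net of the sphere. This gives
$$\Pr(W\ge u)\le(5M)^Me^{-u/10},\qquad\text{hence}\qquad\mathbb Ee^{8c_1W}\le2(5M)^M.$$
By Cauchy–Schwarz and $M\ge32$, the event $\mathcal G^c$ contributes at most $0.01$.

**On $\mathcal G$** Here $v_j\le c_1M^2/\sqrt D\le1$. The last term of (14) is at most $v_j^4$, and $\sum_jn_jv_j^4\le c_1^4$. Define
$$w_j=\frac{\gamma n_j}M,\qquad w_*=\max_jw_j,\qquad\Sigma=\sum_{j\sim j'}w_j,\qquad U_y=\frac1D\sum_{j\sim j'}w_j\,\Xi_y(j,j')^2.$$
Then $w_*\le c_1^2A_0^2/M^2$ and $\Sigma\le c_1^2A_0/2$. By (14),
$$\prod_jF_j^{n_j}\le\exp\big(c_1^2+c_1^4+U_D-\Sigma\big).$$

We have $U_y=U_{y-1}+\Sigma/D+\zeta_y$, where $\zeta_y$ is a martingale difference. By orthonormality, its conditional variance is at most $4w_*U_{y-1}/D$. As long as the earlier partial sums obey the bound defining $\mathcal G$, we also have $|\zeta_y|\le2\Sigma M/\sqrt D\le1/2$.

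Set $\lambda_y=1+16w_*(D-y)/D\le2$. On those histories, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
$$\mathbb E\big[e^{\lambda_yU_y}\mid\text{past}\big]\le\exp\big(\lambda_{y-1}U_{y-1}+\lambda_y\Sigma/D\big).$$
Iterating, and using $A_0^3\le M^2$,
$$\mathbb E\big[e^{U_D-\Sigma}\mathbf 1_{\mathcal G}\big]\le e^{16w_*\Sigma}\le e^{8c_1^4}.$$
Altogether $1+\chi^2\le1.002\,(e^{c_1^2+9c_1^4}+0.01)<1.04$. By (9),
$$T_{\rm me}(\varepsilon)>\frac{kD}{40}\ge\frac{c\,O\min\{A\sqrt S,\,S\}}{\varepsilon^2}.\qquad∎$$
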